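# Optimal regret of isotonic calibration in random order for every proper loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression is a standard tool for turning scores into probabilities, and it is often refitted as new labels arrive. How much does this procedure lose against the best monotone fit in hindsight? For arbitrary data presented in random order, Kotłowski, Koolen and Malek (2017) studied a family of such procedures, the *forward algorithms*. They bounded the squared-loss regret by roughly $\sqrt T$, against a lower bound of order $T^{1/3}$. We first close this gap: every forward algorithm has regret $O(T^{1/3})$, with no logarithmic factor. We then determine the minimax regret of *each* proper loss, bounded or not, up to universal constants. The Venn–Abers predictor attains all these rates at once, without knowing the loss and without tuning. The same holds for excess risk under i.i.d. sampling. Our regret bounds extend to partial orders, with the optimal dependence on the width.

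## 1 Introduction

A classifier's score often ranks instances well while being a poor estimate of their class probabilities. The usual remedy is to fit a monotone map from scores to labels (Zadrozny & Elkan, 2002). When examples arrive sequentially, one can refit the map after each of them. The Venn–Abers predictor (Vovk & Petej, 2014) does this twice, once for each possible label of the new instance, and merges the two answers.

If an adversary chooses the scores online, no method can compete with the best monotone map (Kotłowski et al., 2016). Kotłowski et al. (2017) therefore introduced the *random permutation model*, in which the $T$ examples are arbitrary but their order is random. For the squared loss, the regret in this model is at least of order $T^{1/3}$. Methods based on exponential weights over a discretized class match this up to logarithmic factors.

The methods used in practice are forward algorithms, and they are less well understood. Kotłowski et al. (2017) proved a regret bound of $\tilde O(\sqrt T)$ for them. They obtained the exponent $1/3$ only for labels generated by a monotone function plus independent noise. Their analysis goes through the worst-case leave-one-out loss, which can indeed be of order $T^{-1/2}$. This left open whether forward algorithms are suboptimal.

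A second issue is the choice of loss. A probability forecast may be scored by the squared loss, the logarithmic loss, or the cost of a downstream decision. On the training data, isotonic regression is optimal for all proper losses simultaneously (Brümmer & du Preez, 2013). On new data, different losses admit different rates, and it is not clear that one method can attain all of them.

**Contribution of this paper.** We answer both questions.

First, we prove that every forward algorithm has squared-loss regret $O(T^{1/3})$ for arbitrary labels in $[0,1]$ (Corollary 2). This follows from a finer bound for each decision threshold, which depends on how many fitted values lie near that threshold (Theorem 1).

Second, we associate an explicit function $\Phi_\ell$ with each proper loss $\ell$ and show that the minimax regret is of order $\Phi_\ell(T)$ (Theorems 4 and 5). The Venn–Abers predictor attains it, with a constant that does not depend on $\ell$. For example, the rate is $T^{1/3}$ for the logarithmic loss and $\sqrt T$ for the zero-one and boosting losses. Every exponent in $[1/3,1)$ occurs.

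Related work and the origins of our techniques are discussed in Appendix A.

## 2 The regret of forward algorithms

### 2.1 Preliminaries

**Formulation and notations.** Let $\mathcal X$ be a partially ordered set of width at most $W$, meaning that it has no $W+1$ pairwise incomparable elements. Real-valued scores correspond to $W=1$. A function is *isotonic* if it preserves the order. The *isotonic regression* of a finite list of examples is the least-squares isotonic fit on its instances.

An adversary fixes $(x_1,y_1),\dots,(x_T,y_T)\in\mathcal X\times[0,1]$, with repetitions allowed. A uniformly random permutation $\sigma$ of $[T]=\{1,\dots,T\}$ is drawn. In round $t$, the learner sees $x_{\sigma(t)}$, predicts $\hat y_t\in[0,1]$, and then sees $y_{\sigma(t)}$. Its regret under a loss $\ell$ is
$$
\mathrm{Reg}_T(\ell)=\mathbb E\sum_{t=1}^T\ell(\hat y_t,y_{\sigma(t)})-\min_{f\text{ isotonic}}\sum_{i=1}^T\ell(f(x_i),y_i).
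$$
We write $f^*$ for the isotonic regression of all $T$ examples. The letter $C$ denotes universal constants.

**Forward algorithms.** Let $x$ be the current instance. For $b\in[0,1]$, let $p^b$ be the value at $x$ of the isotonic regression of the past examples together with $(x,b)$. This value is continuous and non-decreasing in $b$. A *forward algorithm* predicts $p^b$ for some guess $b$. Equivalently, it predicts any
$$\hat y\in[p^0,p^1].$$
One example is to fit the past examples and interpolate monotonically. Another is the Venn–Abers prediction $p^1/(1-p^0+p^1)$.

**Threshold losses.** For $\theta\in(0,1)$, define
$$
\ell_\theta(p,y)=(\theta-y)\big(\mathbf 1[p>\theta]-\mathbf 1[y>\theta]\big).
$$
This loss is $|y-\theta|$ when $p$ and $y$ are on opposite sides of $\theta$, and zero otherwise. We have $(p-y)^2=2\int_0^1\ell_\theta(p,y)\,d\theta$. The fit $f^*$ minimizes the total $\ell_\theta$-loss for every $\theta$; see (3) below. Hence the regret of a mixture of threshold losses is the same mixture of their regrets.

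### 2.2 Main results

The proofs for this section are in Appendix B.

**A margin-dependent bound.** Define
$$
m_n=\frac{n(T-n)}{T},\qquad \pi(\theta,h)=\frac1T\,\#\{i:|f^*(x_i)-\theta|<h\}.
$$
The first quantity is the effective sample size after $n$ rounds. The second is the fraction of examples whose fitted value is within $h$ of the threshold.

**Theorem 1.** *For every forward algorithm, every data set and every $\theta\in(0,1)$,*
$$
\mathrm{Reg}_T(\ell_\theta)\le C+C\sum_{n=1}^{T-1}\min\left\{1,\ \inf_{0<h\le1}\left(\frac{W}{m_nh}+h\,\pi(\theta,h)\right)\right\}.
$$

For $W=1$, each summand interpolates between the fast rate $1/m_n$ and the slow rate $1/\sqrt{m_n}$. The slow rate occurs only when many fitted values are close to $\theta$.

**The squared loss.** Fitted values cannot be close to all thresholds at once, since $\int_0^1\pi(\theta,h)\,d\theta\le2h$. This gives our first main result.

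**Corollary 2.** *Every forward algorithm has squared-loss regret at most $CW^{2/3}T^{1/3}$.*

For $W=1$, this matches the known lower bound. Theorem 5 and Proposition 7 show that the dependence on $W$ is also optimal when $T\ge2W$.

**Separated data.** A threshold that the fitted values avoid is much easier.

**Corollary 3.** *If $|f^*(x_i)-\theta|\ge h>0$ for all $i$, then every forward algorithm satisfies $\mathrm{Reg}_T(\ell_\theta)\le CWh^{-1}\log(eT)$.*

**Why leave-one-out bounds are too weak.** A construction of the following kind appears in Kotłowski et al. (2017).

**Example 1.** Let $T=k^2$ with $k\ge2$. For each $j\in[k]$, take $k$ examples with score $j$, of which $j$ have label $1$ and the rest have label $0$. Deleting one example leaves the group means in order. Plain isotonic regression therefore inflates the residual of the last example by the factor $k/(k-1)$. The expected squared-loss regret in the last round is
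$$
\Big(\frac{k^2}{(k-1)^2}-1\Big)\frac{k^2-1}{6k^2}\ge\frac1{3\sqrt T}.
$$

A worst-case leave-one-out analysis charges such a configuration in every round. Corollary 2 shows that random subsamples of a fixed data set cannot be this bad often.

## 3 One predictor for all proper losses

In this section the labels are binary. The proofs are in Appendix C.

### 3.1 Preliminaries

Let $v(\theta)=\min\{\theta,1-\theta\}$. We use the term *proper loss* for a mixture
$$
\ell(p,y)=\int_{(0,1)}\ell_\theta(p,y)\,w(d\theta),\qquad \int v\,dw<\infty, \tag{1}
$$
where $w$ is a non-negative measure. By Schervish (1989), this covers every proper scoring rule with $\ell(0,0)=\ell(1,1)=0$ that is finite and left-continuous on $(0,1)$ and continuous, in the extended sense, at the endpoints. The squared, logarithmic and zero-one losses correspond to $2\,d\theta$, $d\theta/(\theta(1-\theta))$ and $2\delta_{1/2}$, respectively.

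### 3.2 Cautious forward algorithms

Not every forward algorithm can handle unbounded losses.

**Example 2.** Take two examples with the same score and opposite labels. In the second round, plain isotonic regression assigns probability zero to the label that occurs. Its logarithmic regret is infinite.

We call a forward algorithm *cautious* if it always satisfies
$$
\hat y\ge \frac{p^1}{2}\qquad\text{and}\qquad 1-\hat y\ge\frac{1-p^0}{2}.
$$
The Venn–Abers prediction is cautious because $1-p^0+p^1\le2$. So is the midpoint $(p^0+p^1)/2$. Neither uses $\ell$, $T$ or $W$.

### 3.3 Theoretical guarantee

**The rate function.** For an interval $(c-r,c+r)\subseteq(0,1)$, let
$$
G(c,r)=\int(r-|\theta-c|)_+\,w(d\theta).
$$
Call a finite family $(c_j,r_j,s_j)_j$ *admissible* if the intervals $(c_j-r_j,c_j+r_j)\subseteq(0,1)$ are non-empty and disjoint, and $0\le s_j\le v(c_j)/r_j^2$. For $t>0$, define
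$$
\Phi_\ell(t)=\sup\Big\{\sum_js_j\,G(c_j,r_j):\ \text{the family is admissible and }\sum_js_j\le t\Big\}. \tag{2}
$$
Roughly $v(c)/r^2$ labels are needed to tell the probability $c-r$ from $c+r$. Until then, each prediction costs about $G(c,r)$. Thus (2) describes the most damaging way to spend $t$ examples on such pairs.

**Theorem 4.** *Every cautious forward algorithm satisfies, for every data set and every proper loss $\ell$,*
$$\mathrm{Reg}_T(\ell)\le C\,W\,\Phi_\ell(T/W).$$

**Theorem 5.** *Let $\mathcal X$ consist of $W$ mutually incomparable copies of $\mathbb R$. For every proper loss $\ell$ and every algorithm, even a randomized one designed for $\ell$ and $T$,*
$$\sup_{\text{data}}\ \mathrm{Reg}_T(\ell)\ge\tfrac1{64}\,W\,\Phi_\ell(T/W).$$

Knowing the loss in advance therefore improves the worst-case regret by at most a universal factor.

**Independent samples.** The same conclusion holds for ordinary post-hoc calibration. The excess risk of a predictor is its expected loss on a fresh example minus the infimum of the expected loss over isotonic functions.

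**Corollary 6.** *Given $n\ge1$ i.i.d. examples from any distribution on $\mathbb R\times\{0,1\}$, the Venn–Abers predictor has excess risk at most $C\Phi_\ell(n)/n$ for every proper loss $\ell$. For each $\ell$, every predictor has worst-case excess risk at least $\Phi_\ell(n)/(64n)$.*

The upper bound does not require the true class probability to be monotone in the score.

**Explicit rates.** We evaluate (2) for the zero-one loss and for the symmetric beta family of Buja et al. (2005).

**Proposition 7.** *Let $t\ge2$. For the zero-one loss, $\Phi_\ell(t)=\sqrt{2t}$. For $w(d\theta)=(\theta(1-\theta))^{-\alpha}d\theta$ with $0\le\alpha<2$,*
$$
\Phi_\ell(t)\asymp
\begin{cases}
t^{1/3}, & \alpha<4/3,\\
t^{1/3}(\log t)^{2/3}, & \alpha=4/3,\\
t^{\alpha-1}, & \alpha>4/3,
\end{cases}
$$
*with constants depending only on $\alpha$.*

Up to scaling, $\alpha=0$, $1$ and $3/2$ give the squared, logarithmic and boosting losses. In particular, the Venn–Abers predictor has distribution-free logarithmic excess risk $O(n^{-2/3})$.

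## 4 Conclusion and discussion

Forward algorithms attain the optimal squared-loss regret in random order, although their worst-case leave-one-out loss can be suboptimal. For binary labels, the cautious ones attain the minimax rate of every proper loss.

Our bounds hold in expectation for each loss, and we have not optimized the constants. For partial orders, optimality refers to the worst order of a given width. Optimality for each individual order, and a multi-class analogue of Theorem 4, are not addressed here.

## A Related work

The closest work is Kotłowski et al. (2017), described in Section 1. For adversarial order with the instances known in advance, Kotłowski et al. (2016) obtained regret $\tilde O(T^{1/3})$ for the squared and logarithmic losses. Their algorithms are adapted to the loss. Our lower bound extends their use of Assouad's method to unequal intervals and general losses.

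With independent noise, the squared-error rate $n^{-2/3}$ of isotonic regression is classical (Zhang, 2002; Bellec, 2018). Van der Laan & Alaa (2025) and Rossellini et al. (2026) bound calibration errors. The preprint arXiv:2612.43267 gives a Venn–Abers oracle inequality with remainder $O(n^{-1/2})$ for the squared and logarithmic losses, assuming only exchangeability. Corollary 6 improves this rate to $n^{-2/3}$ for i.i.d. data.

Guarantees for many losses at once are studied as U-calibration, where the comparators are constants (Kleinberg et al., 2023; Luo et al., 2024). They are also studied as omniprediction, where Hu et al. (2024) use isotonic regression. Those results give a common bound for a class of losses. Theorem 4 matches the minimax rate of each loss separately.

Our proofs use several existing ideas.

- The analysis of isotonic regression one threshold at a time is developed by Jordan et al. (2022).
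- We split examples by their distance from the threshold, charge the distant ones at the rate variance/(sample size × margin), and optimize the split. Ushio et al. (2025) use this device to bound the bias of a plug-in Bayes error estimator. The associated variance bound is a margin argument in the style of Mammen & Tsybakov (1999).
- Offset processes are from Liang et al. (2015).
- Tolstikhin et al. (2014) and Shamir (2016) compare a random prefix with its complement to obtain fast rates.
- Measuring sensitivity to a label by the gap between training and test averages is the principle behind covariance penalties (Efron, 2004).

## B Supplementary for Section 2

Fix the data and $\theta$. All upper (upward closed) sets below are subsets of $\{x_1,\dots,x_T\}$. By Dilworth's theorem, this set can be partitioned into at most $W$ chains.

### B.1 Isotonic regression at one threshold

Put $z_i=y_i-\theta$, and for $I\subseteq[T]$ put
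$$L_I(U)=-\sum_{i\in I}z_i\mathbf 1[x_i\in U].$$
Up to a term independent of $U$, this is the $\ell_\theta$-loss on $I$ of predicting above $\theta$ exactly on $U$.

We use two standard facts about the isotonic regression $f$ of any finite list (Robertson et al., 1988, Section 1.3):

- **(F1)** The residuals $y_i-f(x_i)$ have a non-positive sum on every upper set.
- **(F2)** They sum to zero on every level set of $f$.

Let $f$ be the fit on $I$, and let $V$ be the upward closure of $\{f>\theta\}$. Writing $\theta-y_i=(\theta-f(x_i))-(y_i-f(x_i))$, we obtain for every upper set $U$
$$
L_I(U)-L_I(V)\ge\sum_{i\in I:\ x_i\in U\triangle V}|f(x_i)-\theta|. \tag{3}
$$

Define the gap function
$$
D_I(x)=\min_{U\not\ni x}L_I(U)-\min_{U\ni x}L_I(U),
$$
where both minima are over upper sets.

**Lemma 8.**

(a) *If $I$ indexes the past examples and $x$ is the current instance, then $p^b>\theta$ if and only if $D_I(x)>\theta-b$. Moreover, $D_{I\cup\{i\}}(x_i)=D_I(x_i)+z_i$ for $i\notin I$.*

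(b) *For every $\tau\in\mathbb R$, the set $\{D_I>\tau\}$ is an upper set, and $L_I(\{D_I>\tau\})\le\min L_I+W|\tau|$.*

*Proof.* (a) Adding the example $(x,b)$ lowers the objective by $b-\theta$ on the sets containing $x$ and leaves the others unchanged. It therefore raises the gap at $x$ by $b-\theta$. By (3) for the augmented list, $p^b>\theta$ holds exactly when every minimizer of the augmented objective contains $x$. This in turn holds exactly when the augmented gap is positive.

(b) Let $\Lambda=L_I-\min L_I\ge0$. Since
$$\Lambda(U\cup U')+\Lambda(U\cap U')=\Lambda(U)+\Lambda(U'),$$
the function $\Lambda$ is subadditive under both unions and intersections. One of the two minima in $D_I(x)$ equals $\min L_I$. It follows that
$$
\{D_I>\tau\}=\bigcup_{\Lambda(U)<|\tau|}U\quad(\tau<0),\qquad
\{D_I>\tau\}=\bigcap_{\Lambda(U)\le\tau}U\quad(\tau\ge0).
$$
Both families are non-empty. The traces of upper sets on a chain are nested. So it suffices to keep, for each chain, one member with the largest trace (for the union) or the smallest trace (for the intersection). At most $W$ sets remain, and subadditivity gives the claim. ∎

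Let $P$ denote the average over $i\in[T]$, and let $U^*=\{f^*>\theta\}$. For $a\in[-1,1]^T$, define
$$
a_U(i)=a_i\big(\mathbf 1[x_i\in U]-\mathbf 1[x_i\in U^*]\big),\qquad \mathcal E(U)=-Pz_U.
$$
By (3), $\mathcal E(U)\ge0$. We abbreviate $\pi=\pi(\theta,h)$ and $v=\min\{\theta,1-\theta\}$.

**Lemma 9.** *For every upper set $U$ and every $h>0$,*
$$Pa_U^2\le\pi+\mathcal E(U)/h.$$
*If $h\le v$, then also $Pz_U^2\le v\pi+2v\,\mathcal E(U)/h$.*

*Proof.* Let $\mu$ be the fraction of examples in $U\triangle U^*$. Inequality (3) gives $\mu\le\pi+\mathcal E(U)/h$, which proves the first claim.

Since $z_i\in[-\theta,1-\theta]$, we have $z_i^2\le\theta(1-\theta)+(1-2\theta)z_i$. Summing over the examples in $U\triangle U^*$ and dividing by $T$ gives
$$
Pz_U^2\le v\mu+(1-2\theta)\big(\mathcal E(U\cap U^*)-\mathcal E(U\cup U^*)\big).
$$
The two values of $\mathcal E$ on the right are non-negative and sum to $\mathcal E(U)$. Hence $Pz_U^2\le v\mu+\mathcal E(U)$, and the second claim follows from $h\le v$. ∎

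### B.2 Sampling without replacement

Let $S_n=\{\sigma(1),\dots,\sigma(n)\}$. Write $P_n$ and $P_n'$ for the averages over $S_n$ and over its complement. For $1\le n\le T-1$, define
$$
Z_n(a,U)=n(P_n-P)a_U,\qquad M_n(a)=\max_U\Big\{Z_n(a,U)-\frac{m_n}2\,\mathcal E(U)\Big\}.
$$
Taking $U=U^*$ shows that $M_n(a)\ge0$. Note also that $1/m_n=1/n+1/(T-n)$.

**Lemma 10.** *For $1\le n\le T-1$ and every fixed $a\in[-1,1]^T$,*
$$
\mathbb EM_n(a)\le\frac{64W}{h}+\frac{m_nh\pi}2\qquad(0<h\le1), \tag{4}
$$
$$
\mathbb EM_n(z)\le\frac{128Wv}{h}+\frac{m_nh\pi}4\qquad(0<h\le v). \tag{5}
$$

*Proof.* Write $m=m_n$ and $q=n/T$. We show that for $0<\lambda\le1$,
$$
\mathbb E\max_U\big\{Z_n(a,U)-4\lambda m\,Pa_U^2\big\}\le 8W/\lambda. \tag{6}
$$
By Lemma 9, the choice $\lambda=h/8$ then gives (4), and $\lambda=h/(16v)$ gives (5).

Let $N\sim\mathrm{Bin}(T,q)$ be independent of $\sigma$, and put $\xi_i=\mathbf 1[i\in S_N]-q$. These are independent centered Bernoulli variables. Let
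$$\beta=\mathbb E(N-n)_+=\mathbb E(n-N)_+\le\sqrt m/2.$$
Given $S_n$, an index in $S_n$ belongs to $S_N$ with probability $1-\beta/n$. Any other index does so with probability $\beta/(T-n)$. Therefore
$$
\mathbb E[\xi_i\mid S_n]=\kappa\,(\mathbf 1[i\in S_n]-q),\qquad \kappa=1-\beta/m\ge1/4, \tag{7}
$$
where we used $m\ge1/2$.

Take any fixed sequence of distinct indices and fixed numbers $g_i\in[-1,1]$. Let $Y_k$ be the sum of $\xi_ig_i-\lambda q(1-q)g_i^2$ over its first $k$ indices, with $Y_0=0$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process $e^{\lambda Y_k}$ is a supermartingale. The maximal inequality gives $\mathbb P(\max_kY_k\ge s)\le e^{-\lambda s}$, and so $\mathbb E\max_kY_k\le1/\lambda$.

On each chain, list the indices inside $U^*$ in increasing order of $x_i$, and separately list those outside $U^*$ in decreasing order. For any upper set $U$, the indices in $U\triangle U^*$ form an initial segment of each of these at most $2W$ lists. Applying the preceding bound with $g_i=-a_i$ inside $U^*$ and $g_i=a_i$ outside gives
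$$
\mathbb E\max_U\Big\{\sum_i\xi_ia_U(i)-\lambda m\,Pa_U^2\Big\}\le2W/\lambda.
$$
By (7) and the conditional Jensen inequality, we may replace the sum by $\kappa Z_n(a,U)$. Dividing by $\kappa$ and using $1/\kappa\le4$ proves (6). ∎

**Lemma 11.** *Let $1\le n\le T-1$, and let $U$ be an upper set with $L_{S_n}(U)\le\min L_{S_n}+\zeta$. Then*
$$
-P_n'z_U\le\frac{3(\zeta+M_n(z))}{m_n},\qquad
(P_n-P_n')a_U\le\frac{M_n(a)+\zeta+M_n(z)}{m_n}.
$$

*Proof.* We have
$$n\mathcal E(U)-Z_n(z,U)=L_{S_n}(U)-L_{S_n}(U^*)\le\zeta.$$
Together with $Z_n(z,U)\le M_n(z)+n\mathcal E(U)/2$, this gives $\mathcal E(U)\le2(\zeta+M_n(z))/n$. Substitute this into
$$
-P_n'z_U=\mathcal E(U)+\frac{Z_n(z,U)}{T-n}\le\frac32\mathcal E(U)+\frac{M_n(z)}{T-n}
$$
and into
$$
(P_n-P_n')a_U=\frac{Z_n(a,U)}{m_n}\le\frac{M_n(a)}{m_n}+\frac{\mathcal E(U)}2.\qquad∎
$$

### B.3 Proof of Theorem 1

Consider round $n+1$, and let $i=\sigma(n+1)$. Given $S_n$, the index $i$ is uniform on the complement of $S_n$. Given $S_{n+1}$, it is uniform on $S_{n+1}$. Put
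$$
\Delta(p)=\ell_\theta(p,y_i)-\ell_\theta(f^*(x_i),y_i)=-z_i\big(\mathbf 1[p>\theta]-\mathbf 1[x_i\in U^*]\big).
$$
With $e_n(\theta)=\mathbb E\Delta(\hat y_{n+1})$, we have $\mathrm{Reg}_T(\ell_\theta)=\sum_{n=0}^{T-1}e_n(\theta)$. Let $U_n^\tau=\{D_{S_n}>\tau\}$.

*Step 1: the endpoints.* For $b\in\{0,1\}$, Lemma 8(a) gives $\mathbb E\Delta(p^b)=-\mathbb EP_n'z_{U_n^{\theta-b}}$. This is at most $1$. For $n\ge1$, Lemmas 8(b) and 11 also give
$$
\mathbb E\Delta(p^b)\le\frac{3(W+\mathbb EM_n(z))}{m_n}. \tag{8}
$$

*Step 2: predictions between the endpoints.* Let $D=D_{S_n}(x_i)$. If $p^0\le\theta<p^1$, then $|D|\le1$ by Lemma 8(a). Hence
$$
\Delta(\hat y_{n+1})-\Delta(p^1)=z_i\mathbf 1[\hat y_{n+1}\le\theta<p^1]\le(z_i)_+\mathbf 1[|D|\le1].
$$
Define $a_j=\mathbf 1[z_j>0]$ for $j\in[T]$. The right-hand side is at most
$$
\int_{-1}^{2}a_i\big(\mathbf 1[D+z_i>\tau]-\mathbf 1[D>\tau]\big)\,d\tau.
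$$
By Lemma 8(a), the two indicators are those of $x_i\in U_{n+1}^\tau$ and $x_i\in U_n^\tau$. Using the two conditional laws of $i$, we get
$$
e_n(\theta)\le\mathbb E\Delta(p^1)+\int_{-1}^2\Big(\mathbb EP_{n+1}a_{U_{n+1}^\tau}-\mathbb EP_n'a_{U_n^\tau}\Big)d\tau. \tag{9}
$$

*Step 3: summation.* Sum the integrand in (9) over $n=0,\dots,T-1$, and pair the terms that involve the same set $U_n^\tau$. Two terms remain unpaired, each at most $1$ in absolute value. The sum is therefore at most
$$
2+\sum_{n=1}^{T-1}\mathbb E(P_n-P_n')a_{U_n^\tau}.
$$
Since $|\tau|\le2$, Lemmas 8(b) and 11 bound the $n$-th summand by
$$
\min\Big\{2,\ \frac{\mathbb EM_n(a)+2W+\mathbb EM_n(z)}{m_n}\Big\}.
$$
Combine this with Step 1. Then apply (4), with a separate $h\in(0,1]$ for each $n$, and use $W\le W/h$. ∎

### B.4 Proofs of the corollaries

Since $m_n\ge\frac12\min\{n,T-n\}$, we have
$$
\sum_{n=1}^{T-1}m_n^{-2/3}\le10\,T^{1/3}. \tag{10}
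$$

*Proof of Corollary 2.* Integrate Theorem 1 over $\theta$. If $m_n\ge W$, take $h=(W/m_n)^{1/3}$ and use $\int\pi(\theta,h)\,d\theta\le2h$. The $n$-th summand then integrates to at most $3(W/m_n)^{2/3}$. If $m_n<W$, it is at most $1\le(W/m_n)^{2/3}$. Now apply (10). ∎

*Proof of Corollary 3.* Here $\pi(\theta,h)=0$, and $\sum_{n=1}^{T-1}1/m_n\le2\log(eT)$. ∎

## C Supplementary for Section 3

We write $\Phi=\Phi_\ell$ and assume $w\ne0$. We keep the notation of Appendix B.

### C.1 Bounds for a single round

**Lemma 12.** *Suppose the labels are binary.*

(a) *For every forward algorithm, $1\le n\le T-1$ and $0<h\le v(\theta)$,*
$$e_n(\theta)\le\frac{903\,W\,v(\theta)}{m_nh}+2h\,\pi(\theta,h).$$

(b) *For every cautious forward algorithm and $0\le n\le T-1$, we have $e_n(\theta)\le3v(\theta)$.*

*Proof.* Let $y$ be the label in round $n+1$ and $\hat y$ the prediction.

(a) The worst prediction in $[p^0,p^1]$ is $p^{1-y}$. Hence
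$$\Delta(\hat y)\le\Delta(p^0)+\Delta(p^1)-\Delta(p^y).$$
The expectations of the first two terms are bounded by (8). By Lemma 8(a), $-\mathbb E\Delta(p^y)=\mathbb EP_{n+1}z_{U_{n+1}^0}$. Every upper set $U$ satisfies
$$
(n+1)P_{n+1}z_U\le1+Z_n(z,U)-n\mathcal E(U)\le1+M_n(z).
$$
Thus $e_n(\theta)\le7(W+\mathbb EM_n(z))/m_n$. Apply (5) and $W\le Wv(\theta)/h$.

(b) Suppose $\theta\le1/2$. If $y=1$ and $\hat y\le\theta$, caution implies $p^y\le2\theta$. Therefore
$$\ell_\theta(\hat y,y)\le\theta+y\,\mathbf 1[p^y\le2\theta].$$
The number $p^y$ is the fitted value of a uniformly chosen example in the isotonic regression on $S_{n+1}$. By (F2),
$$
\mathbb E\big[y\,\mathbf 1[p^y\le2\theta]\big]=\mathbb E\big[p^y\,\mathbf 1[p^y\le2\theta]\big]\le2\theta.
$$
The equality is the calibration property of Vovk & Petej (2014). Since the comparator's loss is non-negative, $e_n(\theta)\le3\theta$. For $\theta>1/2$, the same argument applies to
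$$\ell_\theta(\hat y,y)\le(1-\theta)+(1-y)\,\mathbf 1[1-p^y\le2(1-\theta)].\qquad∎$$

### C.2 Properties of the rate function

We call $\sum_js_j$ the *budget* of a family and $\sum_js_jG(c_j,r_j)$ its *value*.

**Lemma 13.** *The function $\Phi$ is non-decreasing, and $\Phi(t)\le t\int v\,dw$, with equality for $t\le2$. Moreover,*
$$\Phi(s)\le4(s/t)^{1/3}\,\Phi(t)\qquad(0<s\le t).$$

*Proof.* Monotonicity is clear. The second claim holds because $(r-|\theta-c|)_+\le v(\theta)$, with equality for $c=r=1/2$.

For the last claim, take one member $(c,r,u)$ of an admissible family and an integer $k\ge1$. For integers $|i|<k$, put
$$c^{(i)}=c+ir/k,\qquad u^{(i)}=uk(k-|i|).$$
Since $r\le v(c)$, we have $v(c^{(i)})\ge v(c)(k-|i|)/k$. Hence $u^{(i)}\le v(c^{(i)})/(r/k)^2$. Linear interpolation of the tent function gives $G(c,r)=\sum_i(k-|i|)\,G(c^{(i)},r/k)$. Consequently
$$
\sum_iu^{(i)}=k^3u,\qquad \sum_iu^{(i)}G(c^{(i)},r/k)=k\,u\,G(c,r).
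$$
The intervals of radius $r/k$ with even $i$ are disjoint and lie in the original interval, and the same is true for odd $i$. Keep the class with the larger value. This *subdivision* multiplies the budget by at most $k^3$ and the value by at least $k/2$.

Subdividing every member gives $\Phi(k^3s)\ge k\Phi(s)/2$. Take $k=\lfloor(t/s)^{1/3}\rfloor\ge(t/s)^{1/3}/2$. ∎

The next lemma chooses the margin $h$ at each threshold, using only the loss and the sample size.

**Lemma 14.** *Let $t>0$ and $K=\{\theta:v(\theta)\ge1/t\}$. There is a continuous function $h$ on $K$, with $0<h\le v$, such that*
$$
\int_{(0,1)\setminus K}v\,dw\le\frac{2\Phi(t)}t,\qquad\int_K\frac vh\,dw\le C\,\Phi(t),
$$
*and, for every $p\in[0,1]$,*
$$
\int_Kh(\theta)\,\mathbf 1[|p-\theta|<h(\theta)]\,w(d\theta)\le\frac{\Phi(t)}t.
$$

*Proof.* If $t<2$, then $K$ is empty and Lemma 13 gives the claim. Assume $t\ge2$.

*Step 1: the first inequality and the mass of $K$.* The single triple $(1/t,1/t,t)$ is admissible, so $t\int_{(0,1/t]}\theta\,w(d\theta)\le\Phi(t)$. Together with its mirror image, this proves the first inequality.

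For $i\ge1$ with $2^i\le t$, consider the triple $(2^{-i},\frac34 2^{-i},2^{i-1})$. Its value is at least $w((2^{-i-1},2^{-i}])/8$. Each residue class of $i$ modulo $3$ forms an admissible family with budget at most $t$. Hence $w([1/t,1/2])\le24\Phi(t)$. The mirrored triples give the same bound on $[1/2,1-1/t]$, so
$$w(K)\le48\,\Phi(t). \tag{11}$$

*Step 2: the choice of $h$.* Put $\varepsilon=2\Phi(t)/t$ and, for $\theta\in(0,1)$,
$$
\rho(\theta)=\max\big\{r\in(0,v(\theta)]:\ r\,w((\theta-r,\theta+r))\le\varepsilon\big\}.
$$
The maximum exists because $w$ is locally finite and the constrained expression is non-decreasing and left-continuous in $r$. If $r$ is feasible at $\theta$, then $r-|\theta-\theta'|$ is feasible at $\theta'$ whenever it is positive. Thus $\rho$ is $1$-Lipschitz. Set $h=\rho/4$.

If $|p-\theta|<h(\theta)$, then $p\in(0,1)$ and $\rho(p)\ge3h(\theta)$. The last integral in the lemma is therefore zero or at most
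$$\tfrac13\rho(p)\,w\big((p-\rho(p),p+\rho(p))\big)\le\varepsilon/3\le\Phi(t)/t.$$

It remains to bound $\int_K(v/\rho)\,dw$. Let $B=\{\theta\in K:\rho(\theta)\le v(\theta)/2\}$, a compact set. By (11), the set $K\setminus B$ contributes at most $96\Phi(t)$.

*Step 3: a packing of $B$.* For $\theta\in B$, the maximality of $\rho(\theta)$ gives $\rho(\theta)\,w([\theta-\rho(\theta),\theta+\rho(\theta)])\ge\varepsilon$. Hence $G(\theta,2\rho(\theta))\ge\varepsilon$.

Choose $\theta_1,\theta_2,\dots$ greedily, writing $\rho_j=\rho(\theta_j)$ and $v_j=v(\theta_j)$. At step $j$, let $\theta_j$ minimize $\rho$ over the compact set
$$\{\theta\in B:\ |\theta-\theta_i|\ge2\rho(\theta)+2\rho_i\ \text{ for all } i<j\},$$
and stop when this set is empty. The process stops because $\rho$ is bounded away from zero on $B$.

The intervals with centers $\theta_j$ and radii $2\rho_j$ are disjoint subsets of $(0,1)$. If $\sum_jv_j/(2\rho_j)^2\ge t$, they support an admissible family with budget $t$ and value at least $t\varepsilon=2\Phi(t)$. This is impossible, so
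$$\sum_jv_j/\rho_j^2<4t. \tag{12}$$

*Step 4: the integral over $B$.* Assign $\theta\in B$ to the first $j$ with $|\theta-\theta_j|<2\rho(\theta)+2\rho_j$. It was a candidate at step $j$, so $\rho(\theta)\ge\rho_j$ and $|\theta-\theta_j|<4\rho(\theta)$. For $k\ge0$, let $B_{jk}$ consist of the points assigned to $j$ with $2^k\rho_j\le\rho(\theta)<2^{k+1}\rho_j$.

The set $B_{jk}$ is covered by $16$ half-open intervals of length $2^k\rho_j$. By the definition of $\rho$, each one that meets $B_{jk}$ has mass at most $\varepsilon/(2^k\rho_j)$. On $B_{jk}$ we also have $v(\theta)\le v_j+2^{k+3}\rho_j\le5\cdot2^kv_j$. Therefore
$$
\int_{B_{jk}}\frac v\rho\,dw\le80\cdot2^{-k}\,\frac{\varepsilon v_j}{\rho_j^2}.
$$
Summing over $j$ and $k$ and using (12) gives $\int_B(v/\rho)\,dw\le1280\,\Phi(t)$. ∎

### C.3 Proof of Theorem 4

Let $\Psi(s)=(W/s)\,\Phi(s/W)$. Fix $1\le n\le T-1$ and apply Lemma 14 with $t=m_n/W$. Use Lemma 12(b) outside $K$, and Lemma 12(a) with $h=h(\theta)$ on $K$. Since $\pi(\theta,h)$ is an average of the indicators $\mathbf 1[|f^*(x_i)-\theta|<h]$, the three bounds of Lemma 14 give
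$$
\int e_n(\theta)\,w(d\theta)\le C\,\Psi(m_n). \tag{13}
$$
For $n=0$, Lemmas 12(b) and 13 give the bound $3\int v\,dw=3\Psi(1)$.

The comparator's total loss is finite, since it is at most that of the constant $1/2$. By Tonelli's theorem, the integral in (13) is therefore the expected regret in round $n+1$. Lemma 13 gives $\Psi(s)\le4(T/s)^{2/3}\Psi(T)$ for $s\le T$. Summing over the rounds with (10), we obtain
$$\mathrm{Reg}_T(\ell)\le C\,T\,\Psi(T)=C\,W\,\Phi(T/W).\qquad∎$$

### C.4 Proof of Theorem 5

Take an admissible family $(c_j,r_j,s_j)_{j\le J}$ with budget at most $T/W$ and with $c_1<\dots<c_J$. Identify $\mathcal X$ with $[W]\times\mathbb R$. Give the cell $\{k\}\times[j,j+1)$ probability $s_j/(4T)$, spread uniformly. Put the remaining mass on $\{1\}\times[J+1,J+2)$.

Draw independent uniform signs $\omega_{kj}$. Let $\eta=c_j+\omega_{kj}r_j$ on cell $(k,j)$. On each copy of $\mathbb R$, set $\eta=0$ below $1$ and $\eta=1$ from $J+1$ on. The function $\eta$ is isotonic because the intervals are disjoint. Draw i.i.d. examples with $y\mid x\sim\mathrm{Bernoulli}(\eta(x))$.

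The conditional excess loss of predicting $p$ at $x$ is $\ell(p,\eta(x))$, with $\ell$ given by (1). For each $\theta\in(c-r,c+r)$, the prediction is on the opposite side of $\theta$ from one of $c\pm r$. Hence
$$
\ell(p,c-r)+\ell(p,c+r)\ge G(c,r)\quad\text{for all }p. \tag{14}
$$

The Hellinger affinity of $\mathrm{Bernoulli}(c-r)$ and $\mathrm{Bernoulli}(c+r)$ is
$$
\sqrt{c^2-r^2}+\sqrt{(1-c)^2-r^2}\ge1-\frac{r^2}{c}-\frac{r^2}{1-c}\ge1-\frac{2r^2}{v(c)}.
$$
Consider two sign vectors that differ only in $\omega_{kj}$. By admissibility, their laws for one example have affinity at least $1-1/(2T)$. Their laws $Q,Q'$ for at most $T$ examples thus have affinity at least $1/2$. By Cauchy–Schwarz,
$$\int\min(dQ,dQ')\ge\tfrac12\Big(\int\sqrt{dQ\,dQ'}\Big)^2\ge\tfrac18.$$

Combine this with (14), and average over the signs. Any predictor trained on at most $T$ examples has average excess risk at least
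$$
\sum_{k,j}\frac{s_j}{4T}\cdot\frac12\cdot\frac18\,G(c_j,r_j)=\frac W{64\,T}\sum_js_jG(c_j,r_j). \tag{15}
$$

Now let the adversary draw its $T$ examples in this way. Given the signs, the permuted examples are still i.i.d., and the best fit in hindsight is no worse than $\eta$. The average regret is therefore at least $T$ times (15). Taking the supremum over families completes the proof. ∎

### C.5 Proofs for other results

*Proof of Corollary 6.* The lower bound is (15) with $W=1$ and $T=n$.

For the upper bound, draw $T=2n$ i.i.d. examples and permute them at random. The first $n$ form the training sample and the next one is the test example. Condition on the unpermuted data and apply (13), with $m_n=n/2$. Taking expectations bounds the test loss by
$$
\mathbb E\min_f\frac1T\sum_{i=1}^T\ell(f(x_i),y_i)+C\,\frac{\Phi(n/2)}{n/2}
\le\inf_f\mathbb E\,\ell(f(x),y)+2C\,\frac{\Phi(n)}n.\qquad∎
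$$

*Proof of Proposition 7.* For the zero-one loss, only an interval containing $1/2$ has positive value. That value is at most $2r\min\{t,1/(2r^2)\}\le\sqrt{2t}$. Equality holds for $c=1/2$ and $r=(2t)^{-1/2}$.

For the beta family, constants may depend on $\alpha$. The density of $w$ is comparable to $v^{-\alpha}$. On $(c-r,c+r)$ we have
$$v(c)\,(1-|\theta-c|/r)\le v(\theta)\le2v(c).$$
Since $\alpha<2$, it follows that $G(c,r)\asymp r^2v(c)^{-\alpha}$.

*Upper bounds.* Take an admissible family with budget at most $t$, and write $v_j=v(c_j)$. The members with $v_j<1/t$ have total value at most $t\int_{\{v<2/t\}}v\,dw\lesssim t^{\alpha-1}$. For the others, $s_jr_j^2\le s_j^{1/3}(v_jr_j)^{2/3}$. By Hölder's inequality, their total value is at most a constant times
$$
t^{1/3}\Big(\sum_{j:\,v_j\ge1/t}r_jv_j^{1-3\alpha/2}\Big)^{2/3}
\lesssim t^{1/3}\Big(\int_{1/(2t)}^{1/2}\theta^{1-3\alpha/2}\,d\theta\Big)^{2/3}.
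$$
The last step uses that the middle halves of the intervals are disjoint, and that $v_j/2\le v\le3v_j/2$ on the $j$-th of them. Evaluating the integral gives the three upper bounds.

*Lower bounds.* Lemma 13 gives $\Phi(t)\ge\Phi(1)\,t^{1/3}/4$. The triple $(1/t,1/t,t)$ gives $\Phi(t)\gtrsim t^{\alpha-1}$.

It remains to treat $\alpha=4/3$, where we may assume $t\ge4$. Put $L=\lfloor\frac12\log_2t\rfloor$, so that $L2^L\le t$. For $1\le i\le L$, the interval $(2^{-i-1},2^{-i})$ with weight $2^i$ is admissible and has value of order $2^{i/3}$. Subdivide it as in Lemma 13, with $k=\lfloor(t/(L2^i))^{1/3}\rfloor$. The result has budget at most $t/L$ and value at least of order $(t/L)^{1/3}$. The union of these $L$ families is admissible, so $\Phi(t)\gtrsim t^{1/3}L^{2/3}$. ∎
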